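# How high and how continuous is the high-voltage solution? Sharp bounds for homogeneous radial power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced radial network with a uniform $R/X$ ratio, constant-power buses and no shunts has a high-voltage power flow solution whenever it has any solution. This solution is known to be positive and continuous in the injections. We determine how far these two properties can be strengthened on the full feasible set, with no operating limits imposed. Let $N$ be the impedance from the substation to a bus, divided by the impedance of the first line on that path. We find the exact infimum of the voltage at the bus as a closed-form function of $N$. It is asymptotic to $0.482\ldots\times N^{-(\sqrt2-1)/2}$. We then show that reducing all injections by a fraction $\delta$ changes the voltage by a relative amount $O(N^{1/\sqrt5}\sqrt\delta)$. Both exponents of $N$ are attained, up to constant factors, by feeders with identical lines and only consuming buses. If only the depth $h$ of the bus is known, we find the exact modulus of continuity under proportional loading, whose Hölder exponent is $2^{-h}$.

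## I. Introduction

The AC power flow equations usually have many solutions, and a network is meant to operate at the one with the highest voltages. Dvijotham, Mallada and Simpson-Porco [1] made this precise for radial networks with a uniform $R/X$ ratio. For every feasible injection, one solution dominates all others in magnitude at every bus. It varies continuously up to the feasibility boundary, and a monotone fixed-point iteration converges to it. Dymarsky and Turitsyn [2] showed that convexity of the feasible set, also proved in [1], can fail once the ratios differ.

These results leave open how low the high-voltage solution can be, and how abruptly it can move. The second question determines how much voltage can be lost in the last small increment of load. For a single line both answers are classical: the voltage is at least $1/2$ per unit, and it approaches the nose of the PV curve like the square root of the load margin. For networks, three kinds of results are available.

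(i) *Solvability certificates* [3]–[6] give explicit voltage bounds. They apply on a certified set of injections, which is in general smaller than the feasible set.

(ii) *Branchwise and sign conditions.* On a stability region defined for radial networks, Dai [7, Lemma 3.13] shows that each receiving-end voltage exceeds the magnitude of the drop across its line. This gives the bound $2^{-h}$ at depth $h$. Signs of voltage sensitivities are studied in [1], [7], [8].

(iii) *Bifurcation theory* [9] gives a square-root law near a generic nose. Its constant and its range of validity depend on the network.

We give bounds that hold for every feasible injection, together with examples showing that they cannot be improved. In particular, for identical lines the true worst-case voltage is of order $h^{-0.207\ldots}$, rather than $2^{-h}$.

### A. Assumptions and contributions

We keep the model of [1]. The network is a balanced tree with one slack bus, and all other buses are PQ buses. Lines are series impedances with a common $R/X$ ratio, and voltages are nonzero. Injections may have either sign, and no operating limits are imposed. Our results are as follows.

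(i) *Height.* We compute the exact infimum of the high-voltage magnitude in terms of the impedance ratio $N$ (Theorem IV.1).

(ii) *Continuity.* Under proportional loading, we find the exact modulus of continuity in terms of depth. We also prove a square-root law with constant $2N^{1/\sqrt5}$. For each depth, one feeder with identical lines matches this law, up to a constant factor, at all load margins where it is nontrivial (Theorem IV.2).

(iii) *Computation.* With sufficiently unequal impedances, the error of the iteration of [1] after $j$ steps can exceed $(j+6)^{-2^{1-h}}$ (Corollary IV.3).

Several ideas come from other fields. Pointwise bounds from a stability inequality, and extremal examples built from Hardy's inequality, are standard for semilinear elliptic equations [10], [11]. For the equation $\Delta u=1/u$ studied in [12], the conical solution becomes stable in dimension $4+2\sqrt2$. After a change of variable, that cone is the power-law profile in Theorem IV.1(iii). Chains of nested square roots are known worst cases for monotone polynomial systems [13]. To our knowledge, the exact voltage bound, the two uniform continuity bounds and the exponent $1/\sqrt5$ are new.

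Section II fixes the model and Section III describes three tools. Section IV contains the main results and Section V concludes. The tools are proved in the Appendix.

## II. AC power flow equations

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Vector inequalities are componentwise.

The buses $0,\dots,n$ form a tree whose lines $(i,k)\in\mathcal E$ point away from the substation $0$. The neighbors of $i$ form the set $\mathcal N(i)$. Distinct feeders decouple, so we assume that $(0,1)$ is the only line at the substation. Line $(i,k)$ has admittance $B_{ik}(\kappa-\mathbf j)$, with $B_{ik}>0$ and $\kappa\ge0$. We choose the power base so that $B_{01}=1$.

Let $v_i=|V_i|^2$, with $v_0=1$, and let $p_i,q_i$ be the injections. The quantities $s_{ik}=\operatorname{Im}(V_i\overline{V_k})$ are fixed by the linear equations
$$\sum_{k\in\mathcal N(i)}B_{ik}s_{ik}=\frac{p_i-\kappa q_i}{1+\kappa^2}.$$
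When all line angles are at most $\pi/2$, the remaining equations are
$$f_i(v):=\sum_{k\in\mathcal N(i)}B_{ik}(v_i-c_{ik})=\tilde q_i:=\frac{q_i+\kappa p_i}{1+\kappa^2},\qquad c_{ik}:=\sqrt{v_iv_k-s_{ik}^2}.\tag{1}$$
Let $\mathcal F$ be the set of $v\in\mathbb R^n_{>0}$ for which all $c_{ik}$ are real and $f(v)\le\tilde q$.

**Theorem II.1** ([1, Theorems IV.1, IV.2 and their proofs]). *A power flow solution exists if and only if $\mathcal F\neq\emptyset$. In that case $\mathcal F$ has a greatest element. It satisfies (1) and gives the squared magnitudes of the high-voltage solution. The iteration*
$$v_i\leftarrow v_i-\frac{f_i(v)-\tilde q_i}{\sum_kB_{ik}},\qquad v^{(0)}=\mathbf 1+2\mathsf L_{\rm red}^{-1}\tilde q,\tag{2}$$
*where $\mathsf L_{\rm red}$ is the reduced Laplacian with weights $B_{ik}$, decreases monotonically to this element.*

We call $(p,q)$ *feasible* if $\mathcal F\ne\emptyset$, and write $w_i$ for its high-voltage magnitudes. It is *at the loadability limit* if, in addition, $t(p,q)$ is infeasible for all $t>1$. Our examples use *matched loads*, meaning $p_i=\kappa q_i$ and $q_i\le0$. For these, $s=0$ and $\tilde q=q$.

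**Paths.** When studying a bus at depth $h$, we label the path to it $0,1,\dots,h$ and put
$$\ell_k=1/B_{k-1,k},\qquad x_k=\ell_1+\dots+\ell_k,\qquad N=x_h.$$
Thus $x_0=0$ and $x_1=1$. We call $N$ the *impedance ratio* of the bus. It equals the short-circuit current at bus $1$ divided by that at bus $h$. For identical lines, $N=h$.

Voltage magnitudes on the path are extended to $[0,N]$ by linear interpolation between the points $x_k$. For $1\le k\le h$ define
$$(Dy)_k=\frac{y_{k+1}-y_k}{\ell_{k+1}}-\frac{y_k-y_{k-1}}{\ell_k},$$
where the first term is omitted if $k=h$.

**Proportional loading.** Let $0<\delta<1$. By homogeneity, scaling the injections by $1-\delta$ is equivalent to raising the substation voltage to $u_0=(1-\delta)^{-1/2}$; see [14]. Let $u$ be the high-voltage magnitudes for the injections $(p,q)$ and this substation voltage. Raising $v_0$ enlarges $\mathcal F$, so $u$ exists and $u\ge w$. We measure the relative change by
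$$\tau_i=\frac{u_i-w_i}{u_i+w_i}\in[0,1),\qquad\text{so that}\qquad \tau_0=\frac{\delta}{(1+\sqrt{1-\delta})^2}\in[\delta/4,\delta].$$
In the original units, the voltage at bus $i$ under the injections $(1-\delta)(p,q)$ is
$$\sqrt{1-\delta}\;\frac{1+\tau_i}{1-\tau_i}\;w_i.$$
We also write $\rho=u/w$, $\xi=\rho^2-1$ and $a=u^2-w^2$. Between buses, $\tau,\rho,\xi,a$ are defined from the interpolated $u$ and $w$.

## III. Bounding and constructing high-voltage solutions

### A. Stability along a path

Lemma A.1 shows that $c_{ik}>0$ at the high-voltage solution. It also shows that the weights $\omega_{ik}:=B_{ik}w_i^2w_k^2/c_{ik}$ satisfy
$$B_{ik}w_iw_k\le\omega_{ik}\le2B_{ik}w_k^2,\qquad(i,k)\in\mathcal E.\tag{3}$$
Moreover, with $\alpha=w'/w$, every positive $C^1$ function $\Phi$ on $[1,N]$ satisfies
$$\Big(2-\frac1{w_1}\Big)\Phi(1)+\int_1^N\Big(\frac{\Phi'^2}{4\Phi}+\alpha\Phi'-\alpha^2\Phi\Big)dx\ge0.\tag{4}$$
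The injections and the side branches do not appear in (4).

### B. Comparing two loadings

Let $(j,k)$ be a line and let $\mathcal E_k$ be the set of lines below $k$. Lemma A.2 shows that $a>0$ at every bus and that
$$\omega_{jk}(\rho_k-\rho_j)^2\xi_k+\sum_{(i,l)\in\mathcal E_k}\omega_{il}(\rho_l-\rho_i)^2(\xi_i+\xi_l)\le\omega_{jk}\xi_j\xi_k.\tag{5}$$
It also shows that, on the path to any bus,
$$u_k(Du)_k\le w_k(Dw)_k,\qquad1\le k\le h.\tag{6}$$

### C. Feeders at the loadability limit

Take a network that is a path with $h\ge2$ lines, and choose $\beta_2,\dots,\beta_h\ge0$. Starting from $w_h=\varphi_h=1$, solve
$$(Dw)_k=\beta_kw_k,\qquad(D\varphi)_k=-\beta_k\varphi_k\tag{7}$$
backwards for $k=h,\dots,2$. Set $\varphi_0=0$, and define $\beta_1$ and $w_0$ by imposing (7) at $k=1$:
$$\beta_1=1-\frac{\varphi_2-\varphi_1}{\ell_2\varphi_1},\qquad\frac{w_0}{w_1}=2-\frac{\varphi_2-\varphi_1}{\ell_2\varphi_1}-\frac{w_2-w_1}{\ell_2w_1}.\tag{8}$$

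**Definition III.1.** The choice of $\beta$ is *admissible* if $\varphi_1,\dots,\varphi_h>0$ and $\beta_1\ge0$. In that case we rescale so that $w_0=\varphi_1=1$, and assign the matched loads $q_k=-\beta_kw_k^2$.

Lemma A.3 shows that these loads are at the loadability limit and that $w$ is their high-voltage solution.

## IV. Sharp results on the height and continuity of the solution

For $N\ge1$ define
$$m(N)=\frac{\sqrt N+\sqrt{2N-1}}4\left(\frac{1+\sqrt2}{\sqrt{2N}+\sqrt{2N-1}}\right)^{\sqrt2}.$$
For example, $m(1)=1/2$, $m(10)\approx0.300$ and $m(100)\approx0.186$. As $N\to\infty$, $N^{(\sqrt2-1)/2}\,m(N)\to0.482\ldots$

**Theorem IV.1** (Height of the High-Voltage Solution).

(i) *For every network of Section II and every feasible injection, the high-voltage magnitude at a bus with impedance ratio $N$ is at least $m(N)$.*

(ii) *For every $N\ge1$, $m(N)$ is the infimum of these magnitudes, even over paths with matched loads.*

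(iii) *For every $h\ge2$, a path of $h$ identical lines has feasible matched loads with $w_h\asymp h^{-(\sqrt2-1)/2}$.*

*Proof.* Let $\sigma=\sqrt{2-1/N}$ and
$$\Phi(x)=\frac{1+\sigma}4+\frac\sigma2(x-1)-\frac{(x-1)^2}{4N(1+\sigma)}.$$
On $[1,N]$ the derivative $\Phi'$ decreases from $\sigma/2$ to $1/2$, so $\Phi>0$. We have
$$4\Phi\Phi''=2\Phi'^2-1,\tag{9}$$
because both sides equal $-1/(2N)$ at $x=1$ and have the same derivative.

*a) Proof of the lower bound.* Subtract the left side of (4) from $\log w_h=\log w_1+\int_1^N\alpha\,dx$. This gives
$$\log w_h\ge\log w_1+\frac{\Phi(1)}{w_1}-2\Phi(1)+\int_1^N\Big(\alpha^2\Phi+\alpha(1-\Phi')-\frac{\Phi'^2}{4\Phi}\Big)dx.$$
The right side is smallest when $w_1=\Phi(1)$ and $\alpha=-(1-\Phi')/(2\Phi)$. Hence
$$\log w_h\ge\log\Phi(1)+1-2\Phi(1)-\int_1^N\frac{1-2\Phi'+2\Phi'^2}{4\Phi}\,dx.$$
By (9), the integrand equals $(1-\Phi')/(2\Phi)+\Phi''$. Since $\int_1^N\Phi''dx=(1-\sigma)/2=1-2\Phi(1)$, we obtain
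$$\log w_h\ge\log\Phi(1)-\int_1^N\frac{1-\Phi'}{2\Phi}\,dx.\tag{10}$$
Substituting $g=\Phi'$ and using (9) again, the last integral becomes
$$\int_{1/2}^{\sigma/2}\frac{2(1-g)}{1-2g^2}\,dg=\sqrt2\,\log\frac{\sqrt{2N}+\sqrt{2N-1}}{1+\sqrt2}-\frac12\log N.$$
So the right side of (10) is $\log m(N)$.

*b) Proof that the bound is exact.* For $N=1$, take one line with matched load $q_1=-1/4$. For $N>1$, take $\ell_2=\dots=\ell_h=\eta=(N-1)/(h-1)$ and
$$\beta_k=\frac{\eta}{8\Phi(x_k)^2}\quad(2\le k<h),\qquad\beta_h=\frac1{4\Phi(N)}.$$
Let $W>0$ solve $W'/W=-(1-\Phi')/(2\Phi)$. By (9),
$$W''=\frac{W}{8\Phi^2},\qquad(\sqrt\Phi)''=-\frac{\sqrt\Phi}{8\Phi^2}.$$
At $x=N$, the logarithmic derivatives of $W$ and $\sqrt\Phi$ are $-\beta_h$ and $\beta_h$.

The recursions (7) are therefore the semi-implicit Euler scheme for these two linear equations, run backwards from $N$. As $h\to\infty$, the unscaled sequences $w,\varphi$ converge uniformly on $[1,N]$ to positive multiples of $W,\sqrt\Phi$. Their difference quotients converge to the corresponding derivatives. By (8),
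$$\beta_1\to\frac1{1+\sigma}>0,\qquad\frac{w_0}{w_1}\to\frac4{1+\sigma}=\frac1{\Phi(1)}.$$
Thus $\beta$ is admissible for large $h$, and after rescaling $w_h\to\Phi(1)W(N)/W(1)=m(N)$.

*c) Proof for identical lines.* Take $\beta_k=1/(4k(k+1))$ for $k\ge2$. Lemma A.4(a) and (8) show that $\beta$ is admissible and $w_0\asymp w_1$. Apply Lemma A.4(b) to $w$, with $\pi_k=-1/4$, $e_k=0$ and $\mu=(1-\sqrt2)/2$. It gives $w_h\asymp h^\mu$. ∎

We turn to continuity. The next theorem gives the best possible bound in terms of depth, and the best possible order in terms of the impedance ratio.

**Theorem IV.2** (Continuity Under Proportional Loading). *Consider any network of Section II, any feasible injection and any $\delta\in(0,1)$. Let bus $i$ have depth $h$ and impedance ratio $N$.*

(i) *We have $\tau_i\le\tau_0^{\,2^{-h}}$. For every $h$ and $\delta$, the right side is the supremum of $\tau_h$ over paths with feasible matched loads.*

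(ii) *We have $\tau_i\le2N^{1/\sqrt5}\sqrt\delta$.*

(iii) *Conversely, for every $h\ge2$, a path of $h$ identical lines has matched loads at the loadability limit such that*
$$\tau_h\asymp\min\{1,\;h^{1/\sqrt5}\sqrt\delta\}\qquad\text{for all }\delta\in(0,1).$$

*Proof.*

*a) Proof of the depth bound.* Drop the sum in (5). This gives $(\rho_k-\rho_j)^2\le\rho_j^2-1$, so $\rho_k\le\rho_j+\sqrt{\rho_j^2-1}$. The last inequality is equivalent to $\tau_k\le\sqrt{\tau_j}$. Apply it to each line of the path.

*b) Proof that the depth bound is exact.* Fix $t\in(0,1)$. Take a path with $B_{k-1,k}=\varepsilon^{k-1}$ and matched loads $q_k=-t\varepsilon^{k-1}4^{-k}$. For a substation voltage $y_0\ge1$, equation (1) for the magnitudes $y$ reads
$$y_k(y_k-y_{k-1})+\varepsilon y_k(y_k-y_{k+1})=-t4^{-k},\qquad y_{h+1}:=y_h.\tag{11}$$
At $\varepsilon=0$ this system is triangular. Let $y^\circ$ be obtained by taking the larger root at each step. By induction, each root is simple and $y^\circ_k>2^{-k}$. The implicit function theorem gives solutions of (11) that tend to $y^\circ$ as $\varepsilon\to0$.

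Every positive solution of (11) is decreasing in $k$, by backward induction. Its $\varepsilon$-term is therefore nonnegative, and forward induction gives $y\le y^\circ$. Hence the high-voltage solution tends to $y^\circ$.

Apply this with $y_0=1$ and with $y_0=u_0$, and then let $t\to1$. In the limit, $w_k=2^{-k}$ and $\rho_k$ is the larger root of $\rho^2-2\rho_{k-1}\rho+1=0$. Thus $\tau_k=\sqrt{\tau_{k-1}}$ for every $k$.

*c) Proof of the square-root law.* Label the path to bus $i$ as in Section II. Put
$$d=\frac{\xi_0}4=\frac\delta{4(1-\delta)},\qquad X(x)=\frac{x\,a_1}{a(x)}.$$
Since $\tau_0\le d$, part (i) gives $\tau_1\le\sqrt d$. We derive two estimates and combine them.

The first is an energy estimate. On $(x_{k-1},x_k)$, the function $w^2\rho'=u'w-uw'$ is constant and equals $w_{k-1}w_k(\rho_k-\rho_{k-1})/\ell_k$. We have $a=w^2(\rho^2-1)$, and $\rho^2-1$ is convex in $\rho$. The trapezoid bound therefore gives
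$$\int_{x_{k-1}}^{x_k}a\rho'^2dx\le\frac{w_{k-1}w_k}{\ell_k}(\rho_k-\rho_{k-1})^2\,\frac{\xi_{k-1}+\xi_k}2.$$
Sum over $k\ge2$, and apply (3) together with (5) for the line $(0,1)$. The result is $\int_1^Na\rho'^2dx\le\omega_{01}\xi_0\xi_1/2\le a_1\xi_0$. As $|\tau'|\le|\rho'|/2$,
$$\int_1^N\frac{x}{X}\,\tau'^2\,dx\le d.\tag{12}$$

The second estimate shows that $\tau$ and $X$ cannot both grow quickly. Let $U=u+w$ and $Z=u-w$. Both are positive and piecewise linear. Put
$$Y=\frac{a'}a=\frac{U'}U+\frac{Z'}Z.$$
Inequality (6) says that $(DU)_k/U_k+(DZ)_k/Z_k\le0$. Hence the jumps of $Y$ are nonpositive and $Y(N^-)\ge0$. Between buses,
$$Y'=-\Big(\frac{U'}U\Big)^2-\Big(\frac{Z'}Z\Big)^2=-\frac12\Big(Y^2+\Big(\frac{\tau'}\tau\Big)^2\Big).$$
So $Y$ is nonincreasing and nonnegative. Also $Y(1^-)=2-U_0/U_1-Z_0/Z_1\le2$.

Set $r=\log x$, $y=xY$ and $z=x\tau'/\tau$. Between buses,
$$2\,\frac{dy}{dr}=1-(1-y)^2-z^2.$$
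The function $y$ starts at a value at most $2$, stays nonnegative and has no upward jumps. Therefore $\int_0^r\big((1-y)^2+z^2\big)\le r+4$. By the Cauchy–Schwarz inequality,
$$\log\frac{\tau(x)X(x)^2}{\tau_1}=\int_0^r\big(z+2(1-y)\big)\le\sqrt{5r(r+4)}\le\sqrt5\,(r+2).\tag{13}$$

Now integrate $(\tau^{5/4})'$, and use Cauchy–Schwarz with (12) and (13):
$$\begin{aligned}
\tau_h^{5/4}&\le\tau_1^{5/4}+\frac54\Big(\int_1^N\frac xX\,\tau'^2dx\Big)^{1/2}\Big(\int_1^N\tau^{1/2}X\,\frac{dx}x\Big)^{1/2}\\
&\le d^{5/8}\Big(1+\frac54\Big(\frac{2e^{\sqrt5}}{\sqrt5}\Big)^{1/2}N^{\sqrt5/4}\Big)\le4.62\,d^{5/8}N^{\sqrt5/4}.
\end{aligned}$$
Thus $\tau_h\le1.71\,N^{1/\sqrt5}\sqrt{\delta/(1-\delta)}$. This proves (ii) for $\delta\le1/4$. For larger $\delta$, (ii) follows from $\tau_h<1$.

*d) Proof that the square-root law is sharp.* Let $\lambda=1/\sqrt5$. For $2\le k\le h$ take
$$\beta_k=\frac{1/5+e_k}{k(k+1)},\qquad e_k=3\lambda\Big(\frac1{200+\log(h/k)}-\frac1{200+\log k}\Big).$$
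The constant $1/5$ produces the exponent, and the correction $e_k$ avoids a logarithmic loss. We have $|e_k|<0.01$ and $\sum e_k^2/k\le1$. Comparison with an integral gives
$$\sum_{j=2}^k\frac{e_j}j=-3\lambda\log\Lambda_k+O(1),\qquad\Lambda_k:=1+\min\{\log k,\log(h/k)\}.$$

By Lemma A.4(a) and (8), $\beta$ is admissible and $w_1\asymp1$. Apply Lemma A.4(b) to $\varphi$ with $\mu=(1-\lambda)/2$. Apply it to $w$ with $\mu=(1-3\lambda)/2$ and with $-e_k$ in place of $e_k$. In these two cases $\mu(1-\mu)$ equals $1/5$ and $-1/5$. We obtain
$$\varphi_k\asymp k^{(1-\lambda)/2}\Lambda_k^{-3},\qquad w_k\asymp k^{(1-3\lambda)/2}\Lambda_k.$$
Consequently,
$$\frac{\varphi_h}{w_h}\asymp h^\lambda,\qquad S_k:=\sum_{j=k}^h\frac{\beta_j\varphi_j^3}{w_j}\lesssim\sum_{j=1}^h\frac1{j\Lambda_j^{10}}\lesssim1.\tag{14}$$

We next build a point of $\mathcal F$ for the raised substation voltage. Let $\chi$ solve $D\chi+\beta\chi=\beta\varphi^2/w$ backwards from $\chi_h=0$. Summing $\varphi D\chi-\chi D\varphi$ from $k$ to $h$ gives
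$$\varphi_k\chi_{k-1}-\varphi_{k-1}\chi_k=S_k.$$
Hence $\chi_0=S_1\lesssim1$, and for $k\ge1$,
$$0\le\frac{\chi_k}{\varphi_k}=\sum_{j>k}\frac{S_j}{\varphi_{j-1}\varphi_j}\lesssim\sum_{j=1}^hj^{\lambda-1}\big(1+\log(h/j)\big)^6\lesssim h^\lambda.$$

Put $\zeta=\varepsilon\varphi+4\varepsilon^2\chi$, where $\varepsilon=c\min\{\sqrt\delta,h^{-\lambda}\}$. For a small absolute constant $c>0$, we have $0\le\zeta_k\le2\varepsilon\varphi_k$ for $k\ge1$, and $w_0+\zeta_0\le1+\delta/2\le u_0$. At every bus $k\ge1$,
$$D\zeta+\beta\zeta=\frac{4\varepsilon^2\beta\varphi^2}w\ge\frac{\beta\zeta^2}w,$$
and therefore
$$D(w+\zeta)\ge\beta\Big(w-\zeta+\frac{\zeta^2}w\Big)\ge\frac{\beta w^2}{w+\zeta}.$$
This says that $f((w+\zeta)^2)\le q$. The inequality persists when the substation voltage is raised to $u_0$. By Theorem II.1, $u\ge w+\zeta$. Then (14) gives
$$\rho_h-1\ge\varepsilon\varphi_h/w_h\gtrsim\min\{1,h^\lambda\sqrt\delta\}.$$
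The same lower bound follows for $\tau_h$. The matching upper bound comes from (ii) and $\tau_h<1$. ∎

Thus a long feeder with $h$ identical lines can lose a fixed fraction of its end voltage within a load margin of order $h^{-2/\sqrt5}$. It cannot do so within a margin of smaller order. If the impedances are unrestricted, no modulus of continuity for the relative change holds uniformly over all depths.

The upper bounds also cover some non-proportional changes. Suppose another feasible injection satisfies $\tilde q'\le(1-\delta)\tilde q$ and $|s'_{ik}|\ge(1-\delta)|s_{ik}|$ on every line. Its set $\mathcal F$ is contained in that of $(1-\delta)(p,q)$, so its voltages are at most $\sqrt{1-\delta}\,u$.

The example in step b) also limits the fixed-point method.

**Corollary IV.3.** *For every $h\ge1$ and $j\ge0$, there is a path of $h$ lines, with decreasing susceptances and feasible matched loads, on which the $j$-th iterate of (2) satisfies*
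$$\frac{\sqrt{v_h^{(j)}}-w_h}{\sqrt{v_h^{(j)}}+w_h}>(j+6)^{-2^{1-h}}.$$

*Proof.* Use the networks (11), letting $\varepsilon\to0$ and then $t\to1$. Each iterate has a limit, and $w_k\to2^{-k}$. In the limit, write $R_k=2^k\sqrt{v_k}\ge1$ and $T_k=(R_k-1)/(R_k+1)$. The iteration becomes
$$R_k^2\leftarrow2R_kR_{k-1}-1,\qquad R_0=1,\qquad R_1^{(0)}=\sqrt2.$$
The iterates are nonincreasing, so $2R_kR_{k-1}-1\le R_k^2$ at every step. This is equivalent to $T_{k-1}\le T_k^2$.

Let $b_j=R_1^{(j)}-1$. Then $b_j=b_{j+1}+b_{j+1}^2/2$, which gives $1/b_{j+1}\le1/b_j+1/2$. Hence $T_1^{(j)}\ge1/(j+3+2\sqrt2)>1/(j+6)$, and so $T_h^{(j)}>(j+6)^{-2^{1-h}}$. This strict inequality persists for $t$ close to $1$ and sufficiently small $\varepsilon$. ∎

## V. Conclusions

For homogeneous radial networks, the positivity of the high-voltage solution can be strengthened to the bound $m(N)$, and no larger function of $N$ works. Under proportional loading, its continuity can be strengthened to a square-root law with constant of order $N^{1/\sqrt5}$, and no smaller order works. In both cases a single path of consuming buses is already the worst case, exactly for the height and up to a constant for continuity. The best constant in Theorem IV.2(ii) remains open, as do the corresponding sharp bounds for unequal $R/X$ ratios and for meshed networks.

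## References

[1] K. Dvijotham, E. Mallada and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms," *IEEE Control Syst. Lett.*, vol. 1, no. 2, pp. 322–327, 2017.

[2] A. Dymarsky and K. Turitsyn, "Convexity of solvability set of power distribution networks," arXiv:1803.11197.

[3] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, pp. 163–172, 2016.

[4] C. Wang, A. Bernstein, J.-Y. Le Boudec and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," arXiv:1602.08372.

[5] J. W. Simpson-Porco, "A theory of solvability for lossless power flow equations, Part II: Conditions for radial networks," arXiv:1701.02047.

[6] B. Cui and X. A. Sun, "Solvability of power flow equations through existence and uniqueness of complex fixed point," arXiv:1904.08855.

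[7] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220.

[8] M. Mešter, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988.

[9] I. Dobson and H.-D. Chiang, "Towards a theory of voltage collapse in electric power systems," *Systems Control Lett.*, vol. 13, 1989.

[10] H. Brezis and J. L. Vázquez, "Blow-up solutions of some nonlinear elliptic problems," *Rev. Mat. Univ. Complut. Madrid*, vol. 10, no. 2, 1997.

[11] S. Villegas, "Sharp estimates for semi-stable radial solutions of semilinear elliptic equations," arXiv:0906.1443.

[12] A. M. Meadows, "Stable and singular solutions of the equation $\Delta u=1/u$," arXiv:math/0404422.

[13] J. Esparza, S. Kiefer and M. Luttenberger, "Computing the least fixed point of positive polynomial systems," *SIAM J. Comput.*, vol. 39, 2010.

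[14] D. K. Molzahn, B. C. Lesieutre and C. L. DeMarco, "A sufficient condition for power flow insolvability with applications to voltage stability margins," arXiv:1204.6285.

[15] P. Hartman and A. Wintner, "Asymptotic integrations of linear differential equations," *Amer. J. Math.*, vol. 77, 1955.

## Appendix A. Supporting lemmas

Let $v=w^2$ be a solution of (1) with all $c_{ik}>0$, and let $H=\partial f/\partial\log v$ at this point. The matrix $H$ is symmetric and irreducible, and its off-diagonal entries are nonpositive. With the convention $y_0=0$,
$$y^{\sf T}Hy=\sum_{(i,k)\in\mathcal E}\Big[B_{ik}(v_iy_i^2+v_ky_k^2)-\frac{\omega_{ik}}2(y_i+y_k)^2\Big].\tag{15}$$

Let $u=\rho w>0$ be any vector for which $f(u^2)$ is defined, and let $\xi=\rho^2-1$. The function $z\mapsto\sqrt{v_iv_kz^2-s_{ik}^2}$ is concave on the positive part of its domain. Its tangent at $z=1$ gives
$$B_{ik}\big(c_{ik}(u^2)-c_{ik}(w^2)\big)\le\omega_{ik}(\rho_i\rho_k-1).$$
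Since $2(\rho_i\rho_k-1)=\xi_i+\xi_k-(\rho_i-\rho_k)^2$, it follows that
$$f_i(u^2)-f_i(w^2)\ge\sum_{k\in\mathcal N(i)}\Big[B_{ik}v_i\xi_i-\frac{\omega_{ik}}2(\xi_i+\xi_k)+\frac{\omega_{ik}}2(\rho_i-\rho_k)^2\Big].\tag{16}$$

**Lemma A.1.** *At the high-voltage solution, all $c_{ik}>0$ and $H\succeq0$. Moreover, (3) and (4) hold.*

*Proof.* The first two claims are the stability property of [1]. We include an argument that also covers the feasibility boundary.

Suppose $c_{ik}=0$ on a line $(i,k)$. Raising $v_k$ by a small $\varepsilon$ changes $f_k$ by at most $O(\varepsilon)-B_{ik}\sqrt{v_i\varepsilon}<0$, and increases no other $f_j$. This contradicts maximality in $\mathcal F$. Next suppose the least eigenvalue of $H$ is negative. By Perron–Frobenius it has an eigenvector $y>0$. Then $(v_ie^{\varepsilon y_i})_i\in\mathcal F$ for small $\varepsilon>0$, which is again a contradiction.

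The lower bound in (3) follows from $c_{ik}\le w_iw_k$. Substitute $y_i=\varphi_i/w_i$ in (15). By that lower bound, the term of line $(i,k)$ is at most
$$\frac{B_{ik}}2\Big[(\varphi_k-\varphi_i)^2+(w_k-w_i)\Big(\frac{\varphi_k^2}{w_k}-\frac{\varphi_i^2}{w_i}\Big)\Big].\tag{17}$$
This is nonpositive whenever $\varphi_i=\varphi_k$.

For the upper bound in (3), let $\varphi=1$ on $k$ and its descendants, and $\varphi=0$ elsewhere. Every line other than $(i,k)$ contributes at most zero to (15). The term of $(i,k)$ is $B_{ik}-\omega_{ik}/(2v_k)$, so it must be nonnegative.

For (4), let $\varphi_0=0$ and $\varphi_k=\sqrt{\Phi(x_k)}$ at the other buses of the path. Extend $\varphi$ as a constant along every branch leaving the path. Lines off the path contribute at most zero. For the first line, twice (17) equals $(2-1/w_1)\Phi(1)$. For any other line of the path, twice (17) is at most
$$\int_{x_{k-1}}^{x_k}\Big(\big((\sqrt\Phi)'\big)^2+w'\,(\Phi/w)'\Big)dx,$$
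by Cauchy–Schwarz and because $w'$ is constant there. Summing gives (4). ∎

**Lemma A.2.** *For the high-voltage solutions $u,w$ of Section II, $a_k\ge a_0>0$ at every bus. Moreover, (5) and (6) hold.*

*Proof.* Here the left side of (16) vanishes and $\xi\ge0$. Let $T$ consist of $k$ and its descendants, and let $\xi_T$ equal $\xi$ on $T$ and zero elsewhere. Multiply (16) by $2\xi_i$ and sum over $i\in T$. The first two terms in the brackets contribute $2\xi_T^{\sf T}H\xi_T-\omega_{jk}\xi_j\xi_k$. The third contributes the left side of (5). Since $H\succeq0$, (5) follows.

Let $\Delta_{jk}=c_{jk}(u^2)-c_{jk}(w^2)$. The function $z\mapsto\sqrt{z^2-s_{jk}^2}$ has slope at least $1$ for $z>|s_{jk}|$. Together with Cauchy–Schwarz, this gives
$$\Delta_{jk}\ge u_ju_k-w_jw_k\ge\sqrt{a_ja_k}.\tag{18}$$
Subtracting the two instances of (1) at a bus $k\ge1$ gives
$$\sum_{l\in\mathcal N(k)}B_{kl}(a_k-\Delta_{kl})=0.\tag{19}$$

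We claim that $a_j\le\Delta_{jk}\le a_k$ on every line $(j,k)$, and argue by induction from the leaves. If the claim holds on the lines leaving $k$, then (19) gives $\Delta_{jk}\le a_k$. Then (18) gives $a_j\le a_k$; when $a_k=0$, use its first inequality. Applying (18) once more gives $\Delta_{jk}\ge a_j$. This proves the claim, and hence $a\ge a_0>0$.

By the claim, lines leaving a given path contribute nonpositive terms to (19). The terms from the lines of the path therefore have a nonnegative sum. Replacing each $\Delta_{kl}$ in that sum by its lower bound $u_ku_l-w_kw_l$ gives (6). ∎

**Lemma A.3.** *For admissible $\beta$, the loads of Definition III.1 are at the loadability limit, and $w$ is their high-voltage solution.*

*Proof.* Since $\beta\ge0$, the recursion gives $w_0\ge\dots\ge w_h>0$. Also $f_k(w^2)=-w_k(Dw)_k=q_k$. Let $\psi=\varphi/w$, which is positive except at bus $0$. By (7),
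$$(H\psi)_k=-\tfrac12\big(\varphi_k(Dw)_k+w_k(D\varphi)_k\big)=0.$$

Take any $u>0$ with $u_0=1$ and $u^2\in\mathcal F$. Multiply (16) by $\psi_i$ and sum over $i\ge1$. The terms linear in $\xi$ give $\psi^{\sf T}H\xi=0$, so
$$0\ge\sum_{(i,k)\in\mathcal E}\omega_{ik}(\psi_i+\psi_k)(\rho_i-\rho_k)^2.$$
Hence $\rho\equiv1$ and $\mathcal F=\{w^2\}$.

Finally, $q\le0$, and $q\ne0$ by (7) and (8). Scaling $q$ by $t>1$ can only shrink $\mathcal F$, and it removes $w^2$. The scaled loads are therefore infeasible. ∎

The last lemma is a discrete form of Hartman–Wintner asymptotic integration [15], with constants independent of $h$.

**Lemma A.4.** *Let all $\ell_k=1$ and $y_h>0$. Suppose that*
$$(Dy)_k=-\frac{\pi_k}{k(k+1)}\,y_k,\qquad|\pi_k|\le\tfrac14,\qquad2\le k\le h.$$

(a) *Then $y_1,\dots,y_h>0$ and $2/3\le y_2/y_1\le4/3$.*

(b) *Suppose also that $\pi_k=\mu(1-\mu)+e_k\le0.21$, where $-1\le\mu\le0.3$ and $\sum e_k^2/k\le1$. Then, with an absolute constant in the error term,*
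$$\log\frac{y_k}{y_1}=\mu\log k+\frac1{1-2\mu}\sum_{j=2}^k\frac{e_j}j+O(1).$$

*Proof.* Put $\nu_k=k(1-y_{k-1}/y_k)$ and $\nu_{h+1}=0$. The recursion becomes $\nu_k=M_k(\nu_{k+1})$, where
$$M_k(\nu)=\frac{k\nu}{k+1-\nu}+\frac{\pi_k}{k+1}=\nu+\frac{\pi_k}{k+1}-\frac{\nu(1-\nu)}{k+1-\nu}.$$
This map is increasing on $[-1,1/2]$, with $M_k(-1)\ge-1$ and $M_k(1/2)\le1/2$. Backward induction gives $y_{k-1}>0$ and $\nu_k\in[-1,1/2]$, which proves (a).

In case (b) we also have $M_k(0.3)\le0.3$, so $\nu_k\le0.3$. With $E_k=\nu_k-\mu$,
$$E_k-E_{k+1}=\frac{e_k-(1-\mu-\nu_{k+1})E_{k+1}}k+O(k^{-2}).\tag{20}$$
Since $1-\mu-\nu_{k+1}\ge0.4$,
$$E_k^2-E_{k+1}^2\le\frac{2e_kE_{k+1}-0.8E_{k+1}^2}k+O(k^{-2})\le\frac{2.5e_k^2-0.4E_{k+1}^2}k+O(k^{-2}).$$
Summing shows that $\sum E_{k+1}^2/k=O(1)$. Now write $1-\mu-\nu_{k+1}=1-2\mu-E_{k+1}$ and sum (20). This gives
$$(1-2\mu)\sum_{j=2}^k\frac{E_{j+1}}j=\sum_{j=2}^k\frac{e_j}j+O(1).$$
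Finally, $E_j-E_{j+1}=O(1/j)$ and $\log(y_k/y_1)=\sum_{j=2}^k\nu_j/j+O(1)$. Together these prove (b). ∎
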